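# A Memory Dichotomy for Multi-agent Welfare Optimization under Motion Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A team of $N$ agents seeks to minimize the long-run average of a sum of unknown payoffs. Each agent measures only its own payoff, broadcasts one bit per step, and changes its action along the edges of a directed motion graph. Menon and Baras proposed an algorithm whose memory per agent does not grow with $N$, assuming that every action can be repeated. This paper determines how far that assumption can be relaxed. The setting is that of strongly connected aperiodic motion graphs of bounded size, four-valued payoffs, a common clock, and their connectivity condition.

If the team's joint motion admits no walk of a certain kind, called an odd passage, a constant number of bits per agent suffices. Otherwise the number of bits needed is exponential in the number of constrained agents, and the least worst-case loss with $B$ bits is of order $1/B$ over an exponentially long range of $B$. When identical agents are added to a fixed team with an odd passage, the exact exponent is a Sperner-type capacity of their motion graph. For agents on directed $m$-cycles with self-loops, $m\ge3$, deleting one self-loop of one agent raises the requirement from $O(\log m)$ to $(m-1)^{N+o(N)}$ bits per agent.

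## 1 Introduction

Payoff-based learning lets a team optimize a system for which no model is available. Marden, Young and Pao [1] showed that a binary mood, together with one remembered action and payoff, is enough to select welfare-optimal actions in interdependent games. Menon and Baras [2] replaced interdependence by one-bit messages and a connectivity condition. Their model also lets an agent's present action restrict its next one, as the position of a robot does. In both algorithms, an agent's memory is independent of the size of the team.

Assumption 1 of [2] places two conditions on the motion of each agent:

- it can cycle through all of its actions;
- it can repeat any action.

Moves may be irreversible in [2], whereas work on constrained potential games requires them to be reversible [3, 4]. Now consider a fixed-wing aircraft working with ground robots. The aircraft can neither stop nor back up, so neither model applies, and the best sustainable behavior of the team is in general a periodic orbit. One might expect a few extra bits to accommodate such an agent. In fact a single one can force exponential memory.

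For strongly connected aperiodic motion graphs of bounded size, with four-valued payoffs, a common clock and the connectivity condition of [2], this paper proves:

1. a dichotomy between teams that need constant memory per agent and teams that need memory exponential in the number of constrained agents;
2. for the latter teams, matching bounds of order $1/B$ on the loss with $B$ bits, up to exponentially large $B$;
3. the exact exponential rate when identical agents are added to a fixed team of the second kind.

The upper bounds use one-bit messages. The lower bounds hold for arbitrary randomized, time-varying algorithms, even when all agents have the same payoff and a central controller pools their memory. For identical agents that lack a self-loop and have an irreversible move, the exponential bound also applies to the convergence guarantee sought in [2], restricted to the instances where that guarantee is feasible.

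Later work on this problem has added regret guarantees for stochastic games with single-bit feedback [5] and for changing networks [6]. Mood-based rules have also been lifted to finite-horizon stochastic games by keeping tables indexed by the state [7]. These are upper bounds. To our knowledge, the memory forced by motion constraints has not been determined before.

Our algorithm combines the acceptance rule of [1], the spreading of discontent in [2], and the use of action sequences in [8, 9]. The main work lies in the lower bounds and the exact exponent. The hard instances are relatives of snake-in-the-box codes [10]. The exponent is a variant of Sperner capacity [11] and of the asymptotic induced matching number [12]. Borrowed combinatorial arguments are credited where they occur. No theorem of [1] or [2] is used in the proofs.

Section 2 gives the model, the algorithm and the main results. Section 3 studies orbits in products of motion graphs, and Section 4 uses this to prove the theorems. Section 5 contains examples and open questions.

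### Notation

We write $a\to a'$ if a directed graph has an edge from $a$ to $a'$, and call this edge a *move*. The move is *reversible* if also $a'\to a$. A graph is *reflexive* if every vertex has a self-loop, *symmetric* if every move is reversible, and *complete* if all moves, including self-loops, are present. In a product of graphs, a move consists of a move in every coordinate. The product of $\nu$ copies of $H$ is $H^\nu$.

An *orbit* of length $\ell$ is a sequence $(x_t)_{t\in\mathbb Z_\ell}$ with $x_t\to x_{t+1}$ for all $t$. We also regard it as a periodic sequence indexed by $\mathbb Z$. The symbol $\log$ denotes the base 2 logarithm.

## 2 Problem Statement and Main Results

### 2.1 Welfare Optimization under Motion Constraints

#### 2.1.1 Agent Model

Agent $i$ has an action set $\mathcal A_i$ with $2\le|\mathcal A_i|\le m$. Its successive actions must form a walk in a *motion graph* $H_i$ on $\mathcal A_i$. The agent is *constrained* if $H_i$ is not complete. The *team* $\mathcal T=(H_1,\dots,H_N)$ moves in the product graph on the set of profiles $\mathcal A=\prod_i\mathcal A_i$.

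**Assumption 1.** Every $H_i$ is strongly connected and aperiodic.

This is weaker than Assumption 1 of [2]. There are finitely many such graphs, so there is a number $d=d(m)$ such that, for every $\ell\ge d$, any action can be reached from any action in exactly $\ell$ steps.

Agent $i$ has an unknown payoff $u_i:\mathcal A\to[0,1]$, which is a cost. At time $t$ it measures only $u_i(a_t)$. Put
$$w(a)=\frac1N\sum_i u_i(a),\qquad \mathcal A^*=\arg\min_a w(a).$$
For an orbit $x$, let $w(x)$ be the mean of $w$ over one period. Let $w^*$ be the least such mean, which is attained by a simple cycle. The *loss* of an algorithm is
$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E\,w(a_t)-w^*.$$
It is nonnegative, because every walk can be closed in $d$ steps. If all motion graphs are reflexive, then $w^*=\min_aw(a)$, which is the benchmark of [2].

The guarantee sought in [2] is
$$\lim_{t\to\infty}\mathbb P[a_t\in\mathcal A^*]=1.\tag{1}$$
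It is feasible only if $\mathcal A^*$ contains arbitrarily long walks, and hence an orbit.

#### 2.1.2 Interaction Model

We use the two graphs of [2]. The interaction graph $\mathcal G_I(a)$ has the edge $(j,i)$ if $u_i(b,a_{-j})\ne u_i(a)$ for some $b\in\mathcal A_j$. The communication graph $\mathcal G_c(a)$ has the edge $(j,i)$ if $i$ hears the bit broadcast by $j$ when $a$ is played.

**Assumption 2.** $\mathcal G_c(a)\cup\mathcal G_I(a)$ is strongly connected for every $a\in\mathcal A$.

Assumptions 1 and 2 are in force throughout.

#### 2.1.3 Memory Model

In a *$B$-bit algorithm*, each agent carries its action and at most $B$ further bits from one step to the next. The initial state and the update rules may be randomized and may depend on the team, but not on the payoff functions or communication graphs. The rules may also depend on $t$. Thus the common clock, which [2] uses for its annealing schedule, is not charged to memory.

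To count bits, we define an *instance* to consist of payoffs with values in $\{0,\frac13,\frac23,1\}$ and communication graphs satisfying Assumption 2. Define:

- $\Lambda(\mathcal T,B)$, the infimum over $B$-bit algorithms of the largest loss on an instance;
- $B^*(\mathcal T)$, the least integer $B\ge1$ with $\Lambda(\mathcal T,B)=0$;
- $B^\circ(\mathcal T)$, the least integer $B\ge1$ for which some $B$-bit algorithm achieves (1) on every instance in which $\mathcal A^*$ contains an orbit.

### 2.2 The Decentralized Algorithm

Fix $L$ such that the team has an orbit of length at most $L$. Let $\Gamma_i$ be the set of orbits of $H_i$ of length at most $L$. Agent $i$ stores a *plan* $\gamma_i\in\Gamma_i$, a payoff $\bar u_i$, and a mood, content or discontent. To *follow* the plan is to play $\gamma_i(t)$ at time $t$. Initially all agents are discontent.

Time is divided into *frames* of $D=d\cdot L!$ steps, each ending at a multiple of $D$. Epoch $k=1,2,\dots$ consists of $k+2$ frames and uses $\epsilon_k=1/\ln(k+2)$.

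**Start**

**Step 1 (one frame).** A content agent follows its plan. A discontent agent draws a new plan uniformly from $\Gamma_i$ and moves so as to reach $\gamma_i(0)$ at the end of the frame.

**Step 2 (one frame).** All agents follow their plans. At each step, a discontent agent tosses a coin with heads probability $\epsilon_k^{u_i(a_t)/D}$. At the end of the frame:

1. an agent that began the epoch discontent becomes content if all its tosses were heads;
2. an agent that began the epoch content becomes discontent with probability $1/k$;
3. every agent records its current payoff as $\bar u_i$.

**Step 3 ($k$ frames).** Content agents follow their plans, and discontent agents make uniformly random feasible moves. At the end of each frame, all agents broadcast their moods. A content agent then becomes discontent if it hears a discontent agent or if its current payoff differs from $\bar u_i$.

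**Stop**

Given $L$ and $d$, the agents need neither identifiers nor knowledge of $N$. One extra bit records whether all tosses so far were heads. Since $|\Gamma_i|\le2m^L$, an agent uses at most
$$L\log m+6\tag{2}$$
bits on an instance.

### 2.3 Guarantees and Lower Bounds

**Theorem 1.** *Let the payoffs take arbitrary values in $[0,1]$, and let $w_L$ be the least mean cost of an orbit of length at most $L$. The loss of the algorithm is at most $w_L-w^*$. If $\mathcal A^*$ contains an orbit of length at most $L$, then (1) holds.*

Whether a bounded amount of memory suffices is decided by the following property of the motion graphs.

**Definition 2.1.** An *odd passage* of a team is a walk $y_0\to y_1\to\dots\to y_{\kappa+1}$ of profiles such that $\kappa$ is odd, the first and last moves are irreversible, and none of $y_1,y_3,\dots,y_\kappa$ has a self-loop.

**Theorem 2.** *For every $m$ there are constants $c,C>0$ such that the following holds for every team $\mathcal T$ with at most $m$ actions per agent. Let $n$ be the number of constrained agents.*

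1. *If $\mathcal T$ has no odd passage, then $B^*(\mathcal T)\le2\log m+6$.*
2. *If $\mathcal T$ has an odd passage, then $c\,2^{cn}\le B^*(\mathcal T)\le Cm^n$, and*
$$\frac cB\le\Lambda(\mathcal T,B)\le\frac CB\qquad\text{for all integers }1\le B\le c\,2^{cn}.$$

There is no odd passage if all motion graphs are reflexive, or if all are symmetric. By Lemma 3.1, there is one whenever some agent lacks a self-loop and a different agent has an irreversible move.

**Definition 2.2.** A *ladder* of size $\alpha$ in $H^\nu$ is a list of moves $v^j\to\hat v^j$, $1\le j\le\alpha$, such that each $\hat v^j$ is a rearrangement of the coordinates of $v^j$, and $v^j\not\to\hat v^l$ whenever $j<l$. The *capacity* $\Sigma(H)$ is the supremum of $\alpha^{1/\nu}$ over all $\nu$ and all ladders in $H^\nu$.

Rotating a cycle of $H$ gives a ladder of size one, and the $v^j$ in a ladder are distinct. Hence $1\le\Sigma(H)\le m$. If $H$ is complete, then $\Sigma(H)=1$.

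**Theorem 3.** *Fix a motion graph $H$.*

1. *Fix a team with an odd passage, and let $\mathcal T_N$ be obtained by adding copies of $H$ until there are $N$ agents. Then*
$$\lim_{N\to\infty}B^*(\mathcal T_N)^{1/N}=\Sigma(H).$$
2. *Suppose $H$ is neither reflexive nor symmetric, and let $\mathcal T_N$ consist of $N$ copies of $H$. Then both $B^*(\mathcal T_N)^{1/N}$ and $B^\circ(\mathcal T_N)^{1/N}$ tend to $\Sigma(H)$.*

Together, Theorems 2 and 3 show that $\Sigma(H)>1$ unless $H$ is complete.

## 3 Orbits in Products of Motion Graphs

This section is purely combinatorial. We first bound the length of optimal orbits and then construct orbits that admit no shortcuts.

### 3.1 Odd Passages

An odd passage of a subteam extends to the whole team by letting the other agents follow any walks.

**Lemma 3.1.** *If $H_i$ is not reflexive, $H_j$ is not symmetric and $i\ne j$, then $(H_i,H_j)$ has an odd passage. Every team with an odd passage has a subteam of at most two agents with an odd passage.*

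*Proof.* Let $b\in\mathcal A_i$ have no self-loop. If $b$ lies on no cycle of length two, all moves into and out of $b$ are irreversible, which gives a passage with $\kappa=1$. Otherwise choose an odd $\kappa>d$. Agent $i$ alternates on the cycle of length two and is at $b$ at odd times. Agent $j$ makes an irreversible move in the first and last steps, joined by a walk of $\kappa-1$ steps.

If a team has an odd passage, some graph is not reflexive and some graph is not symmetric. If these can be chosen to belong to different agents, the first claim applies. Otherwise all agents but one are both reflexive and symmetric, and the passage projects to a passage of the remaining agent. ∎

**Lemma 3.2.** *If the team has no odd passage, some optimal orbit has length at most two. For every team and every $L\ge d$, we have $w_L\le w^*+d/L$.*

*Proof.* Let $x$ be optimal. If all its moves are reversible, then $w(x)$ is the average of the mean costs of the orbits $(x_t,x_{t+1})$.

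Otherwise cut $x$ at its irreversible moves into segments. A segment with an even number of profiles splits into consecutive pairs, each an orbit of length two. A segment with an odd number of profiles has a self-loop at some odd position, because there is no odd passage. That profile is an orbit of length one, and the rest split into pairs. In every case $w(x)$ is a convex combination of mean costs of orbits of length at most two.

For the second claim, averaging gives $L-d+1$ consecutive profiles of the periodic sequence $x$ with mean cost at most $w^*$. Close them into an orbit of length $L$ by a walk of $d$ steps. ∎

### 3.2 Length of Optimal Orbits

The coloring argument for even cycles in the next proof is classical; see [13].

**Lemma 3.3.** *Let $x$ be a shortest optimal orbit, of length $M$, in a team with $n$ constrained agents. Then $M\le m^n$. Moreover, every nonempty $E\subseteq\mathbb Z_M$ contains a list $s_1,\dots,s_\alpha$ with*
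$$\alpha\ge\frac{|E|}{1+\log M},\qquad x_{s_j}\not\to x_{s_l+1}\quad\text{for }j<l.$$

*Proof.* Form a graph $F$ on $\mathbb Z_M$ with an edge $(s,t)$ when $s\ne t$ and $x_s\to x_{t+1}$. Suppose $F$ has a directed cycle of even length, and regard it as a permutation $\tau$ of $\mathbb Z_M$. The permutation $\sigma(s)=\tau(s)+1$ satisfies $x_s\to x_{\sigma(s)}$ for all $s$. Its sign is opposite to that of an $M$-cycle, so it has at least two cycles. They partition $x$ into shorter orbits, one of which has mean cost at most $w^*$. This is a contradiction, so $F$ has no even directed cycle.

If the constrained agents had the same actions at two different times $s,t$, both $(s,t)$ and $(t,s)$ would be edges of $F$. Hence $M\le m^n$.

Every nonempty induced subgraph of $F$ has a vertex of out-degree at most $\log M$. If not, color its vertices with two colors at random. Each vertex shares its color with all its out-neighbors with probability less than $1/M$. So in some coloring every vertex has an out-neighbor of the other color. Following such edges produces an even cycle.

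Order $E$ by repeatedly removing a vertex with at most $\log M$ out-neighbors among those remaining. Working backward, color $E$ with at most $1+\log M$ colors so that each vertex differs from its later out-neighbors. The largest color class is the required list. ∎

**Lemma 3.4.** *For the teams of Theorem 3(1), a shortest optimal orbit has length at most $N^{O(1)}\Sigma(H)^N$, uniformly over the payoffs.*

*Proof.* Let $N'\le N$ be the number of added copies of $H$. The *class* of a profile records the actions of the fixed team and the number of added agents at each action. There are $V=N^{O(1)}$ classes.

Let $x$ be a shortest optimal orbit, of length $M$. Counting its moves between classes gives a circulation of total weight $M$ on at most $V^2$ edges, including self-loops. This circulation is a nonnegative combination of at most $V^2$ simple cycles, each of length at most $V$. So there is a cycle of classes, say with $r$ edges, each of which is used by at least $M/V^3$ moves of $x$.

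Apply Lemma 3.3 to the moves along each of these edges. Within each resulting list the fixed team always makes the same move. The relations $x_{s_j}\not\to x_{s_l+1}$ therefore survive projection to $H^{N'}$.

Take the product of the $r$ projected lists in lexicographic order. Since the classes form a cycle, each product move ends at a rearrangement of its starting point. The product is thus a ladder in $H^{rN'}$, and
$$\frac{M}{V^3(1+\log M)}\le\Sigma(H)^{N'}.$$
Finally, $\log M\le N\log m$. ∎

### 3.3 Orbits without Shortcuts

Let $M\ge\max\{2d,5\}$ be a multiple of $d$. An orbit of length $M$ is *chordless* if $x_s\to x_t$ implies $t-s\in\{0,1,-1\}$ in $\mathbb Z_M$. The profiles of a chordless orbit are distinct. Indeed, $x_s=x_t$ with $s\ne t$ would put both $t-s$ and $s-t$ in $\{-1,-2\}$, which is impossible for $M\ge5$.

In a *random orbit* of length $M$, each agent independently chooses uniform independent actions at the multiples of $d$. It joins consecutive choices by independent, uniformly chosen walks of $d$ steps.

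**Lemma 3.5.** *Put $\delta=m^{-2(d+1)}$. For a team with $n$ constrained agents, a random orbit is chordless with probability at least $1-M^2(1-\delta)^n$.*

*Proof.* Let $A$ be the Boolean adjacency matrix of a constrained agent, and let $\ell\ge2$. If $A^\ell\le A$, then $A^{\ell^j}\le A$ for all $j$, so the graph is complete by Assumption 1. If $A^\ell\le A^\top$, then $A^{\ell^2}\le(A^\ell)^\top\le A$, with the same conclusion. Hence there is a walk $b_0\to\dots\to b_\ell$ with $b_0\not\to b_\ell$, and there is one with $b_\ell\not\to b_0$.

Let $t-s=\pm\ell$ with $2\le\ell\le M/2$. Place the appropriate walk between the times $s$ and $t$, and close it using the remaining $M-\ell\ge d$ steps. This gives an orbit of the agent in which its action at $s$ does not lead to its action at $t$.

The agent's random orbit agrees with this one on two $d$-step pieces containing $s$ and $t$ with probability at least $\delta$. By independence, $\mathbb P[x_s\to x_t]\le(1-\delta)^n$. Sum over the pairs $(s,t)$. ∎

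Call a set of orbits of a common length *separated at $t$* if $\xi_t\not\to\xi'_{t+1}$ for all distinct members $\xi,\xi'$. The next lemma shows that the capacity, which is defined by a single move, can be sustained at all times. Its last step is the argument of Gargano, Körner and Vaccaro [11] for families of graphs, in the coloring form used by Simonyi [14].

**Lemma 3.6.** *If $1<\sigma<\Sigma(H)$, there are $\nu,\ell\ge1$ and a set $X$ of at least $\sigma^\nu$ orbits of length $\ell$ in $H^\nu$ that is separated at every time.*

*Proof.* *Separation at one time.* Take a ladder in $H^{\nu_0}$ of size $\alpha>\sigma^{\nu_0}$. Each $r$-tuple of its indices defines a move in $H^{\nu_1}$, where $\nu_1=r\nu_0$. Group the tuples by their multiset of entries, and take a group of size $\alpha'\ge\alpha^r/(r+1)^\alpha$.

For distinct tuples $j,l$ in this group, some position has $j_i<l_i$. So the start of one move in the group never leads to the end of another. All moves in the group are coordinate permutations of one of them, which we write as $v\to\pi v$ for a coordinate permutation $\pi$.

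The sequence $(\pi^tv)_t$ is an orbit of length $\ell$, the order of $\pi$. Let $Y$ be the set of its images under all coordinate permutations. Then $|Y|\le\nu_1!$, and $Y$ is closed under time shifts. For each move in the group, choose a member of $Y$ that begins with it. This gives $\alpha'$ orbits separated at $0$.

*Covering.* A random coordinate permutation of this subset contains a given member of $Y$ with probability $\alpha'/|Y|$. By a union bound,
$$K=\left\lceil(1+\ln|Y|)\,|Y|/\alpha'\right\rceil$$
permuted copies can be chosen to cover $Y$. Fix $r$ so large that
$$\frac{|Y|}K\ge\frac{\alpha'}{2+\ln|Y|}>\sigma^{\nu_1}.\tag{3}$$
Shifting time gives, for each $t$, a $K$-coloring of $Y$ whose classes are separated at $t$.

*Merging times.* Suppose a set $Z$ of orbits has colorings $f,f':Z\to\mathbb Z_{K'}$ whose classes are separated at the times in $I$ and $I'$ respectively. Regard a tuple $(\xi^1,\dots,\xi^h)\in Z^h$ as an orbit of $h$ times as many agents, and give it the color
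$$\bigl(f(\xi^1),\ f(\xi^2)-f'(\xi^1),\ \dots,\ f(\xi^h)-f'(\xi^{h-1}),\ f'(\xi^h)\bigr).$$
Two distinct tuples of one color have the same value of $f$ at the first position where they differ. They have the same value of $f'$ at the last such position. The new classes are therefore separated at all times in $I\cup I'$, and there are at most $(K')^{h+1}$ colors. A $K'$-coloring for any other time extends to $Z^h$ position by position, with at most $(K')^h$ colors.

After $\ell-1$ merges, $Y^{h^{\ell-1}}$ has a coloring with at most $K^{(h+1)^{\ell-1}}$ colors whose classes are separated at every time. Its largest class has size at least
$$\left(|Y|\big/K^{(1+1/h)^{\ell-1}}\right)^{h^{\ell-1}}.$$
By (3), for large $h$ this is at least $\sigma^\nu$ with $\nu=\nu_1h^{\ell-1}$. ∎

## 4 Analysis of Memory Requirements

### 4.1 Proof of Theorem 1

**Lemma 4.1.** *Put $\rho=m^{-dN}$. The probability that both moods are present at the end of epoch $k$ is at most $\zeta_k=(1-\rho^N)^{\lfloor k/N\rfloor}$.*

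*Proof.* Let $a=\gamma(0)$ be the profile at the end of Step 2. If all agents are content then, they stay content. No agent becomes content during Step 3.

Suppose a frame of Step 3 starts with a nonempty proper set $J$ of discontent agents. By Assumption 2, some edge $(j,i)$ of $\mathcal G_c(a)\cup\mathcal G_I(a)$ leaves $J$. The content agents end the frame at their actions in $a$. The agents in $J$ end it at any prescribed actions with conditional probability at least $\rho$.

For a communication edge, prescribe the profile $a$. For an interaction edge, prescribe a profile $(b,a_{-j})$ that changes $u_i$. In both cases $i$ becomes discontent. So any $N$ consecutive frames make everyone discontent with conditional probability at least $\rho^N$. ∎

*Proof of Theorem 1.* Every joint plan in $\Gamma=\prod_i\Gamma_i$ is an orbit of length $D$. Let $\underline w\le w_L$ be the least mean cost in $\Gamma$. Call a joint plan *bad* if its mean cost is larger, and choose $\Delta>0$ so that all bad plans cost at least $\underline w+\Delta$.

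Let $\mu_k$ be the probability that epoch $k$ starts with everyone discontent. From such a start, it ends with everyone content and with joint plan $\gamma$ with probability $\epsilon_k^{Nw(\gamma)}/|\Gamma|$. Putting $s_k=\epsilon_k^{N\underline w}/|\Gamma|$, we obtain
$$\mu_{k+1}\le(1-s_k)\mu_k+N/k+\zeta_{k-1}.$$
The sequence $s_k$ is nonincreasing and is at least $(\ln(k+2))^{-N}/|\Gamma|$. Iterating from epoch $\lceil k/2\rceil$ gives
$$\mu_k\le(1-s_k)^{\lfloor k/2\rfloor}+O\!\left(\frac1{ks_k}\right)=O\!\left(\frac1{ks_k}\right),$$
which tends to zero.

Let $\beta_k$ be the probability that epoch $k$ starts with everyone content and with a bad plan. Then
$$\beta_{k+1}\le(1-1/k)\beta_k+\mu_k\epsilon_k^{N(\underline w+\Delta)}+\zeta_{k-1}=(1-1/k)\beta_k+o(1/k).$$
Thus $k\beta_{k+1}\le(k-1)\beta_k+o(1)$, and $\beta_k\to0$.

An epoch that starts with everyone content stays so with probability at least $1-N/k$. Hence, with probability tending to one, the team follows a plan of mean cost $\underline w$ throughout epoch $k$. Epoch lengths grow linearly, so the loss is $\underline w-w^*\le w_L-w^*$.

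If $\mathcal A^*$ contains an orbit of length at most $L$, then $\underline w=\min_aw(a)$. Every plan of that mean cost lies in $\mathcal A^*$, which gives (1). ∎

### 4.2 Instances That Must Be Memorized

Fix a subteam with an odd passage $y_0,\dots,y_{\kappa+1}$, and call it the *core*. Close the passage into an orbit $z$ of the core with $z_j=y_j$ for $0\le j\le\kappa+1$. Choose its length $p$ to be a multiple of $d$ with $p\ge\max\{5,\kappa+2\}$. Define $g:\mathbb Z_p\to\{-1,0,1\}$ by
$$g(j)=(-1)^j\ \text{ for }1\le j\le\kappa,\qquad g(j)=0\ \text{ otherwise}.$$
Then $\sum_jg(j)=-1$, and Definition 2.1 gives
$$z_j\to z_j\ \Rightarrow\ g(j)\ge0,\qquad z_j\to z_{j-1}\ \Rightarrow\ g(j-1)+g(j)\ge0.\tag{4}$$

**Definition 4.1.** A *course* is an orbit $x$ of the whole team, of length $M$ divisible by $p$, such that:

1. the core follows $z$;
2. the $M$ profiles are distinct;
3. $x_s\to x_t$ implies that $t=s+1$ in $\mathbb Z_M$, or that $t-s\equiv0$ or $-1\pmod p$.

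A move is a *mistake* unless it has the form $x_s\to x_{s+1}$.

The instance associated with $x$ has complete communication graphs. It gives every agent the payoff $(1+g(t))/3$ at $x_t$ and the payoff $1$ off the course. In particular $w(x)=(1-1/p)/3$.

**Lemma 4.2.** *In this instance, a walk $a_0,\dots,a_T$ with $e$ mistakes satisfies*
$$\sum_{t<T}\bigl(w(a_t)-w^*\bigr)\ge\frac e{3p}-\frac23.$$

*Proof.* Define $\phi$ on $\mathbb Z_p$ by $\phi(1)=0$ and $\phi(j+1)=\phi(j)+g(j)+1/p$. This is consistent because $\sum_jg(j)=-1$. The partial sums $g(1)+\dots+g(j)$ lie in $\{-1,0\}$ for $j<p$, so $-1+1/p\le\phi\le1$.

Put $\Phi(x_t)=\phi(t)$, and $\Phi=-1$ off the course. For a move $a\to a'$, let
$$r(a,a')=3\bigl(w(a)-w(x)\bigr)+\Phi(a)-\Phi(a').$$
If $a$ is off the course, then $r=1+1/p-\Phi(a')\ge1/p$. If $a=x_s$, then $r=\phi(s+1)-\Phi(a')$, and there are four cases.

- If $a'=x_{s+1}$, then $r=0$.
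- If $a'$ is off the course, then $r\ge1/p$.
- If $a'=x_t$ with $t\equiv s\pmod p$, then $r=g(s)+1/p\ge1/p$ by (4).
- If $a'=x_t$ with $t\equiv s-1\pmod p$, then $r=g(s-1)+g(s)+2/p\ge1/p$ by (4).

Sum along the walk, and use $|\Phi|\le1$ and $w^*\le w(x)$. ∎

The payoffs along a course reveal only the index modulo $p$. An algorithm can therefore avoid mistakes only by remembering the way. Call $z$ *one-way* if it contains no profile with a self-loop and no reversible move.

**Lemma 4.3.** *Let $x$ be a random course of fixed length, and let $R\ge1$. Suppose that every fixed sequence of $R+1$ profiles is a segment $(x_s,\dots,x_{s+R})$ of $x$ with probability at most $\theta$, where*
$$p\,(m2^B)^N\,\theta\le\tfrac12.\tag{5}$$
*Then $\Lambda(\mathcal T,B)\ge1/(6pR)$. If $z$ is one-way, then also $B^\circ(\mathcal T)>B$.*

*Proof.* Fix a $B$-bit algorithm and a time $t$. Condition on all the random numbers that the algorithm uses, which are independent of $x$.

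The actions and memories at time $t$ have at most $(m2^B)^N$ joint values. For each value and each $j\in\mathbb Z_p$, run the algorithm from time $t$ for $R$ moves with complete communication, supplying the payoffs
$$\frac{1+g(j)}3,\quad\frac{1+g(j+1)}3,\quad\dots$$
This produces a list of at most $p(m2^B)^N$ sequences of profiles. The list does not depend on $x$.

If the actual run makes no mistake in these $R$ moves, then $(a_t,\dots,a_{t+R})$ is on the list and is a segment of $x$. By (5), this has probability at most $1/2$. The expected number of mistakes in the first $T$ moves, averaged over $x$, is thus at least $\lfloor T/R\rfloor/2$. There are finitely many courses, so by Lemma 4.2 one of them has loss at least $1/(6pR)$.

If $z$ is one-way, use instead the payoff $0$ on the course and $1$ elsewhere. Then $\mathcal A^*$ is the set of profiles of $x$, and no move inside $\mathcal A^*$ is a mistake. The same argument, supplying the payoff $0$, shows that for every $t$
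$$\mathbb P[a_t,\dots,a_{t+R}\in\mathcal A^*]\le\tfrac12$$
on average over $x$. So (1) fails for some course. ∎

This proof uses only the number of joint states. It applies equally to a central controller with $NB$ bits that sees all actions and payoffs.

### 4.3 Proof of Theorem 2

*Upper bounds.* Apply Theorem 1 and (2). Without an odd passage, Lemma 3.2 allows $L=2$. For any team, Lemma 3.3 gives zero loss with $L=m^n$. Given $B$, put $L=\lfloor(B-6)/\log m\rfloor$. If $L\ge d$, the loss is at most $d/L$ by Lemma 3.2. Otherwise $B$ is bounded in terms of $m$, and any algorithm has loss at most $1$.

*Lower bounds.* By Lemma 3.1, choose a core of at most two agents. There are finitely many possible cores, so $p$ can be chosen to depend only on $m$. Choose $c_1\in(0,1]$ with $2^{2c_1}(1-\delta)<1$, and put $M=p\lceil2^{c_1n}\rceil$. There is $n_0(m)\ge4$ such that $M^2(1-\delta)^{n-2}\le1/2$ for $n\ge n_0$. Assume $n\ge n_0$.

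Let the core follow $z$. Let the other agents follow a random orbit of length $M$, conditioned to be chordless. The result is a random course. By Lemma 3.5, the conditioning event has probability at least $1/2$.

Let $R=dh<M$. A segment of $R+1$ profiles contains at least $h$ distinct times divisible by $d$. At these times, before conditioning, at least $N/2$ agents make independent uniform choices from at least two actions. Summing over the $M$ possible starting points, we may take
$$\theta=2M\,2^{-hN/2}.$$
Since $4pM\le4p^22^n\le(8p^2)^N$, condition (5) holds with
$$h=2B+\lceil2\log(8p^2m)\rceil.$$
For this choice, $R\le C_1B$ with $C_1=C_1(m)$, and $R<M$ whenever $B\le2^{c_1n}/C_1$. In that range Lemma 4.3 gives $\Lambda(\mathcal T,B)\ge1/(6pC_1B)$.

Take $c\le\min\{c_1,1/(6pC_1)\}$ so small that $c2^{cn}<1$ for $n<n_0$. The lower bound on $\Lambda$ then holds in the stated range, and it implies the lower bound on $B^*$. ∎

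### 4.4 Proof of Theorem 3

*Part 1.* Lemma 3.4, Theorem 1 and (2) give $B^*(\mathcal T_N)\le N^{O(1)}\Sigma(H)^N$. If $\Sigma(H)=1$, this completes the proof. Otherwise $H$ is not complete. Fix $1<\sigma<\Sigma(H)$, take $X,\nu,\ell$ from Lemma 3.6, and put $\chi=|X|\ge2$.

*Construction.* Use the fixed team as the core. For large $N$, form $q=\lfloor(N-\sqrt N)/\nu\rfloor$ groups of $\nu$ added agents, indexed by $\mathbb Z_q$. Call the remaining added agents *timers*. There are at least $\sqrt N-O(1)$ of them. Put $\lambda=p\ell$ and $P=q\lambda=O(N)$. By Lemma 3.5, the timers have a chordless orbit of length $P$. They follow this orbit, and the core follows $z$.

A de Bruijn sequence of order $q-1$ over $X$ is a sequence $(\xi^s)_{s\in\mathbb Z}$ of period $Q=\chi^{q-1}$ in which every word of length $q-1$ occurs once per period. Counting shifts as different, there are exactly $(\chi!)^{\chi^{q-2}}$ such sequences [15]. Choose one uniformly.

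Let *stage* $s$ consist of the moves from time $s\lambda$ to time $(s+1)\lambda$. During stage $s$:

- group $s-j$ follows the orbit $\xi^{s-j}$, for $j=1,\dots,q-1$;
- group $s$ travels from $\xi_0^{s-q}$ to $\xi_0^s$ along a walk determined by these endpoints.

Since $\lambda\ge d$ and $\ell$ divides $\lambda$, this defines an orbit $x$ of length $M=\lambda\operatorname{lcm}(q,Q)$.

*The orbit is a course.* Suppose $x_t\to x_{t'}$. The timers force $t'-t\equiv0,1$ or $-1\pmod P$. The residues $0$ and $-1$ are permitted by Definition 4.1, since $p$ divides $P$.

If the residue is $1$, the moves of $x$ starting at $t$ and at $t'-1$ occupy the same position in two stages $s,s'$ with $s\equiv s'\pmod q$. Looking at group $s-j$ gives
$$\xi^{s-j}_t\to\xi^{s'-j}_{t+1},\qquad j=1,\dots,q-1.$$
Separation implies $\xi^{s-j}=\xi^{s'-j}$ for these $j$. The de Bruijn property gives $s\equiv s'\pmod Q$, and so $t'=t+1$ in $\mathbb Z_M$.

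If $x_t=x_{t'}$, the timers give $t\equiv t'\pmod P$. The preceding argument applied to $x_t\to x_{t'+1}$ then gives $t=t'$. Thus the profiles are distinct.

*Counting.* Different de Bruijn sequences give different indexed orbits, since group $s$ follows $\xi^s$ throughout stage $s+1$. A segment of $M$ profiles and its starting index determine $x$. With $R=M-1$ we may therefore take $\theta=M2^{-\chi^{q-2}}$. Condition (5) holds whenever
$$N(B+\log m)+\log(2pM)\le\chi^{q-2}.$$
Here $\log M=O(N)$ and $\chi^{q-2}\ge\sigma^{N-o(N)}$. Lemma 4.3 gives $B^*(\mathcal T_N)\ge\sigma^{N-o(N)}$. Let $\sigma$ increase to $\Sigma(H)$.

*Part 2.* Choose an orbit of $H$ that contains an action without a self-loop and an irreversible move. Take its length $p\ge5$ to be a multiple of $d$. Let the core consist of $p$ agents that follow this orbit with all $p$ time shifts.

At every time, some core agent has no self-loop and some core agent makes an irreversible move. The joint orbit $z$ is therefore one-way, and it begins with an odd passage with $\kappa=1$. Part 1 applies, and the last assertion of Lemma 4.3 gives the same lower bound for $B^\circ$.

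Finally, if $\mathcal A^*$ contains an orbit, every optimal orbit lies in $\mathcal A^*$. Lemma 3.4 and Theorem 1 give the matching upper bound for $B^\circ$. ∎

## 5 Examples and Conclusions

For $m\ge3$, let $C_m$ be the graph on $\mathbb Z_m$ with moves $b\to b$ and $b\to b+1$. It is the sparsest motion graph on $m$ actions allowed in [2]. Let $C_m'$ be obtained by deleting the self-loop at $0$.

**Corollary 5.1.** *For fixed $m\ge3$, the memory per agent needed for zero loss is as follows. In the last row, $B^\circ$ is also $m^{N+o(N)}$.*

| Team | $B^*$ |
|---|---|
| $N$ copies of $C_m$ | at most $\log m+6$ |
| one copy of $C_m'$ and $N-1$ copies of $C_m$ | $(m-1)^{N+o(N)}$ |
| $N$ copies of $C_m'$ | $m^{N+o(N)}$ |

*Proof.* The first row is Theorem 1 with $L=1$. The walk $m-1\to0\to1$ is an odd passage of $C_m'$. By Theorem 3, it remains to compute two capacities.

The self-loops at $m-2,m-3,\dots,0$, in this order, form a ladder in $C_m$. For the converse we use the rank method, as in [16]. Let $S$ be the cyclic shift matrix. The nonzero entries of $(I-S)^{\otimes\nu}$ are exactly the moves of $C_m^\nu$, and its rank is $(m-1)^\nu$. A ladder selects a triangular submatrix with nonzero diagonal. Hence $\Sigma(C_m)=m-1$.

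For $C_m'$, let $m$ divide $\nu$, and take all $v\in\{0,\dots,m-1\}^\nu$ in which every action occurs equally often. Adding $1$ modulo $m$ to every coordinate is a move from $v$ to a rearrangement $v+\mathbf 1$. If $v\to v'+\mathbf 1$, then in each coordinate either $v_i'=v_i$, or $v_i\ne0$ and $v_i'=v_i-1$. The coordinate sums of $v$ and $v'$ agree, so $v'=v$. These $m^{\nu-o(\nu)}$ moves form a ladder, and $\Sigma(C_m')=m$. ∎

In the last row, the guarantee (1) costs each agent $|\mathcal A|^{1-o(1)}$ bits, which is nearly the size of its whole payoff table. The second row shows that one missing self-loop already makes the requirement exponential. By Theorem 2, this remains true if the other agents are constrained lattice robots that can both stop and reverse.

These results locate the limit of the motion assumption in [2]. Given frame synchronization, the cycle through all actions can be weakened to strong connectivity. The self-loops can be traded for reversibility and aperiodicity, and more generally for Assumption 1 together with the absence of an odd passage. Once there is an odd passage, neither more communication nor a different learning rule keeps the memory bounded as constrained agents are added.

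Several questions remain open. The algorithm here uses very long frames, and its speed has not been optimized. Theorem 2 does not determine the loss between $c2^{cn}$ bits and $B^*$ bits. It would also be useful to compute $\Sigma(H)$ for the motion graphs of discretized vehicles with bounded turning radius.
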